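# The complexity of curved narrow valleys: a recursive nonmonotone trust-region method and matching lower bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nonmonotone methods are meant to be faster than monotone ones in curved narrow valleys. We determine how much can be gained and how far uphill a method must go to gain it. The objective is $f=\varphi+\frac12c^TWc$, where $\varphi$ and $c$ are well scaled and $W$ is any positive semidefinite matrix with $\|W\|\le\kappa$. Only $f$ and its derivatives are accessible. For fixed accuracy, we prove that the deterministic dimension-free oracle complexity of finding an approximate stationary point is
$$2^{(1/2+o(1))(\log_2\log_2\kappa)^2}.$$
The upper bound is attained by a recursive nonmonotone trust-region method that needs no problem constants. The lower bound holds even with derivatives of all orders. In contrast, a method that evaluates derivatives only where $f\le f(x_0)+B$ needs $\Omega((\kappa/(1+B))^{1/4})$ evaluations. For bounded $f(x_0)$, this is sharp when $1\le B\le\kappa^{1-a}$ with $a>0$ fixed. The case $B=0$ covers monotone methods and the max-type and averaged nonmonotone rules, whatever their memory.

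## 1 Introduction

We study the problem
$$\text{minimize}\quad f(x)=\varphi(x)+\tfrac12\,c(x)^TWc(x),\qquad x\in\mathbb R^n, \tag{1}$$
where $\varphi:\mathbb R^n\to\mathbb R$ and $c:\mathbb R^n\to\mathbb R^m$ are twice continuously differentiable and $0\preceq W\preceq\kappa I$. The functions $\varphi$ and $c$ have moderate derivatives, and the Jacobian of $c$ is well conditioned; see (H1) and (H2) in Section 3. The valley is curved because $c$ is nonlinear and narrow because the *stiffness* $\kappa$ is large. The eigenvalues of $W$ may occupy any number of scales.

Examples are quadratic penalty functions with arbitrary weights and ill-conditioned convex quadratics written in curved coordinates. A method has a black-box oracle for $f$, $g=\nabla f$ and $H=\nabla^2f$, and does not see the decomposition (1). Norms are Euclidean or induced, and $f_k,g_k,H_k$ denote values at $x_k$.

**Motivation & history.** A trust-region method [7] minimizes a quadratic model $q_k$ over a ball and accepts the resulting step $d_k$ when
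$$T_k-f(x_k+d_k)\ge\mu\,\big(q_k(0)-q_k(d_k)\big),\qquad \mu>0. \tag{2}$$
The monotone choice is $T_k=f_k$. Grippo et al. [14] proposed the maximum of several recent function values as a reference for line searches, and Deng et al. [9] brought it to trust regions. Zhang & Hager [22] used a running average. Ahookhosh & Ghaderi [1] introduced two terms based on convex combinations over a finite window and compared six rules numerically. They motivate their work by a planar valley in which the monotone method creeps along the floor, while Newton's method goes uphill and arrives much sooner.

All these rules satisfy $T_k\le\max_{j\le k}f_j$. By induction, their iterates stay in
$$\mathcal L(x_0)=\{x: f(x)\le f_0\}.$$
This is already an obstacle in the example of [1], once the valley is narrowed.

**Example 1.** Let
$$f(t,y)=\tfrac14(t-1)^2+\tfrac\kappa2(y-2t^2+1)^2,\qquad x_0=(-1,1),$$
so that $f_0=1$. Consider a step $(a,b)$ between two points of $\mathcal L(x_0)$ that does not increase the second-order Taylor model $q$. Put $u=y-2t^2+1$, $v=u+b-4ta$ and $s=\sqrt{2/\kappa}$. Then
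$$q(a,b)=\tfrac14(t+a-1)^2+\tfrac\kappa2(v^2-4ua^2)\le1,\qquad |u|\le s,\qquad |v-2a^2|\le s.$$
Hence $2a^2\le s+\sqrt{s^2+4sa^2}$, which gives $a^2\le 2s$. At least $(\kappa/8)^{1/4}$ such steps are needed to reach $t\ge0$. Before that, $-1\le t<0$, and the identity $\partial_tf+4t\,\partial_yf=(t-1)/2$ gives $\|g\|>1/9$. This holds for every radius rule and every term $T_k$ above. The method of Section 2 also takes only steps that do not increase the Taylor model, but it reaches $\|g\|\le1/9$ in $\kappa^{o(1)}$ steps.

General complexity bounds are polynomial in $\kappa$ on (1). For a bounded initial gap, gradient-related methods need $O(\kappa\varepsilon^{-2})$ evaluations to reach $\|g\|\le\varepsilon$. Cubic regularization [19] needs $O(\kappa^{1/2}\varepsilon^{-3/2})$ if third derivatives of $\varphi$ and $c$ are bounded. The analyses of nonmonotone methods in [5, 11] recover the monotone orders. Ding et al. [11], who study direct search, propose identifying classes of curved valleys on which nonmonotonicity has a provable advantage.

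Several works address valleys directly. Jarre [15] proved that piecewise linear descent paths for Nesterov's Chebyshev–Rosenbrock function need exponentially many segments in the dimension. For least squares, Transtrum & Sethna [21] tested geodesic corrections and uphill steps. Brooks [3] derived corrections up to order four and observed iteration counts that grow like powers of the anisotropy. These methods use the residual vector and its Jacobian. With that information, the affine invariance of Newton's method for equations can remove the weights altogether [10], but a black-box method does not have it. Logarithmic dependence on the condition number is known for certain convex losses [17].

**Content.** Put $\ell=\log_2\log_2\kappa$. We prove the following.

- A recursive nonmonotone trust-region method reaches $\|g\|\le\varepsilon$ in $\varepsilon^{-2}\,2^{\ell^2/2+O(\ell)}$ evaluations, which is smaller than every power of $\kappa$. Under gradient dominance, $\varepsilon^{-2}$ improves to $\log(2/\varepsilon)$ (Theorem 7).
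- Every deterministic method that evaluates derivatives only in $\mathcal L(x_0)$ needs $\Omega(\kappa^{1/4})$ evaluations. If it may climb to height $f_0+B$, the bound becomes $\Omega((\kappa/(1+B))^{1/4})$ (Theorem 8). Our method attains this order for bounded $f_0$ and $1\le B\le\kappa^{1-a}$.
- Every deterministic method needs $2^{\ell^2/2-O(\ell\log\ell)}$ evaluations (Theorem 11). Thus the constant $1/2$ is exact, and no bound polynomial in $\log\kappa$ is possible.

To our knowledge these results are new. Several ingredients are borrowed. Regularized Newton steps go back to [13], and multipliers proportional to the gradient norm appear in [20]. Delaying the descent test is the watchdog idea [6], and repairing a step is the idea of second-order corrections [12]. For gradient descent, recursive step schedules appear in [2], and long steps followed by a return to the valley appear in [8]. The lower bounds use resisting oracles [18] and chains of hidden directions [4].

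Section 2 states the algorithm and Section 3 analyzes it. Section 4 constructs the worst-case problems, and Section 5 concludes.

## 2 Recursive nonmonotone step and algorithm

If $\lambda>0$ and $H(x)+\lambda I\succ0$, then
$$d=-(H(x)+\lambda I)^{-1}g(x) \tag{3}$$
minimizes the second-order Taylor model over the ball of radius $\|d\|$. All our steps have this form, so the trust region is controlled through its multiplier $\lambda$.

The construction rests on the following picture. A step of length $r$ misses the curved valley by about $r^2$, which may raise the gradient norm to $\kappa r^2$. Away from the floor, only curvatures larger than the gradient norm are represented reliably by the Hessian. The repair must therefore begin with the stiffest directions and proceed through decreasing multipliers. Each repairing step makes a smaller error of the same kind, which must be repaired before the multiplier is lowered again.

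In the procedure below, the curvature bound $K$ and the reference value $T$ stay fixed throughout the recursion. An abort ends the whole recursion.

> **Procedure STEP**$(x,\lambda,\theta)$, where $\lambda>0$ and $0<\theta<1$
>
> 1. If $H(x)+\lambda I\not\succ0$, abort. Otherwise compute $d$ by (3) and set $y\leftarrow x+d$.
> 2. If $f(y)>T$, abort. Otherwise evaluate $g(y)$ and $H(y)$.
> 3. Let $p$ be the number of integers $i\ge1$ with $\lambda\theta^{1-2i}\le K$.
> 4. For $i=p,p-1,\dots,1$, set $y\leftarrow$ STEP$(y,\lambda\theta^{1-2i},\theta^2)$.
> 5. Return $y$.

The main algorithm treats the result of one call as a trial point. Its parameter $B$ is the permitted height of an uphill excursion.

> **Algorithm 1: RNTR** (recursive nonmonotone trust-region algorithm)
>
> **Input:** $x_0$, $\varepsilon\in(0,1]$, $B\in[1,\infty]$, and $\omega=\min\{1,(B/\kappa)^{1/4}\}$.
>
> 1. Set $k\leftarrow0$ and $\eta\leftarrow1/2$.
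> 2. If $\|g_k\|\le\varepsilon$, return $x_k$. Otherwise set $K\leftarrow\|H_k\|$ and $T\leftarrow f_k+B$.
> 3. Set $\theta\leftarrow\eta\omega$, $\lambda\leftarrow(1+\|g_k\|)/(\eta\theta)$ and $\hat x\leftarrow$ STEP$(x_k,\lambda,\theta)$.
> 4. If the call aborted or $f_k-f(\hat x)<\|g(\hat x)\|^2/(8\lambda)$, set $\eta\leftarrow\eta/2$ and go to Line 3.
> 5. Set $x_{k+1}\leftarrow\hat x$ and $k\leftarrow k+1$, and go to Line 2.

For $B=\infty$ we have $\omega=1$, so the algorithm needs no problem constants. An execution of Line 3 is a ***trial***. It is ***successful*** if it passes Line 4. Lines 3–4 form the ***inner cycle***. The points computed in Line 1 of STEP are the ***generated points***, and each costs at most one evaluation of $(f,g,H)$ and one factorization. The values $f_k$ do not increase, but generated points may lie far above $f_0$.

We say that a call has ***height at most $j$*** if $K<\lambda\theta^{-2^j}$.

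**Lemma 2.** *Consider a call of height at most $j$. If $j=0$, then $p=0$. If $j\ge1$, then $p\le2^{j-1}$ and its subcalls have height at most $j-1$. The call generates at most $3\cdot2^{j(j-1)/2}$ points.*

*Proof.* If $p\ge1$, then $\lambda\theta^{1-2p}\le K<\lambda\theta^{-2^j}$, so $2p-1<2^j$. A subcall has parameters $\lambda'\ge\lambda$ and $\theta^2$, so $K<\lambda'(\theta^2)^{-2^{j-1}}$. The maximal number $n_j$ of generated points therefore satisfies $n_0=1$ and $n_j\le1+2^{j-1}n_{j-1}$. Hence
$$2^{-j(j-1)/2}n_j\le\sum_{i\ge0}2^{-i(i-1)/2}<3.\qquad\square$$

## 3 Convergence analysis

Let $J$ be the Jacobian of $c$ and let $f_*=\inf f$. Throughout this section we assume the following.

**(H1)** The function $f$ has the form (1), with $\varphi,c\in C^2$, $W$ symmetric, $0\preceq W\preceq\kappa I$ and $\kappa\ge16$.

**(H2)** There is $L\ge1$ such that, at all points within distance $1/L$ of $\mathcal L(x_0)$,
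$$|\varphi|,\ \|\nabla\varphi\|,\ \|\nabla^2\varphi\|,\ \|c\|,\ \|J\|,\ \|c''\|\le L,\qquad \|J^Tv\|\ge\|v\|/L\quad\text{for all }v\in\mathbb R^m.$$

Example 1 satisfies these assumptions with $L$ independent of $\kappa$. For one statement we also use gradient dominance.

**(H3)** The inequality $f-f_*\le L^2\|g\|^2$ holds on $\mathcal L(x_0)$.

This follows from (H2) when $\varphi=0$ and $W\succeq I$.

In this section, constants in $O(\cdot)$ and thresholds implied by "sufficiently small" depend only on $L$, unless stated otherwise. We write $\mathbb B(x,r)$ for a closed ball. The letter $U$ denotes a closed ball of radius $1/L$ centered at a point of $\mathcal L(x_0)$.

We have $g=\nabla\varphi+J^TWc$ and $H=A+R$, where
$$A=J^TWJ\succeq0,\qquad R=\nabla^2\varphi+\sum_i(Wc)_i\nabla^2c_i.$$
On $U$, the pseudoinverse satisfies $JJ^+=I$ and $\|J^+\|\le L$, and $W=(J^+)^TAJ^+$. Thus
$$\|Wc\|+\|R\|=O(1+\|g\|),\qquad \|A\|\le L^2\|W\|,\qquad\|W\|\le L^2\|A\|. \tag{4}$$

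The first lemma compares nearby points. The error terms in (5) and (7) contain no factor $\|W\|$.

**Lemma 3.** *(i) Let $x,z\in U$ and $\rho=\|z-x\|$. There is $w$ with $c(z)=c(x)+J(x)w$ and $\|w-(z-x)\|=O(\rho^2)$. Every solution $w$ of this equation satisfies*
$$\|g(z)-g(x)-A(x)w\|=O\big((1+\|g(z)\|)\rho\big). \tag{5}$$
*Moreover,*
$$\|g(x)\|\le\|g(z)\|+O\big((\|W\|+1+\|g(z)\|)\rho\big), \tag{6}$$
$$f(x)\le f(z)+\|g(x)\|\rho+O\big((1+\|g(x)\|)\rho^2\big). \tag{7}$$

*(ii) If $r=\|d\|\le1/(2L^2)$ and $\mathbb B(x,2r)\subset U$, there is $z\in\mathbb B(x,2r)$ with*
$$c(z)=c(x)+J(x)d,\qquad\|z-x-d\|\le2L^2r^2. \tag{8}$$

*Proof.* (i) Take
$$w=z-x+J(x)^+\big(c(z)-c(x)-J(x)(z-x)\big).$$
For any solution $w$ we have $g(x)+A(x)w=\nabla\varphi(x)+J(x)^TWc(z)$. This differs from $g(z)$ by at most $L\rho(1+\|Wc(z)\|)$, so (4) gives (5). Inequality (6) follows from (5) with the displayed $w$, whose norm is $O(\rho)$.

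Since $W\succeq0$,
$$f(z)-f(x)\ge\varphi(z)-\varphi(x)+c(x)^TW\big(c(z)-c(x)\big).$$
Expanding $\varphi$ and $c$ at $x$ and using (4) gives (7).

(ii) Consider the continuous map
$$u\mapsto-J(x)^+\big(c(x+d+u)-c(x)-J(x)(d+u)\big)$$
on $\mathbb B(0,r)$. Its values have norm at most $2L^2r^2\le r$. By Brouwer's theorem it has a fixed point $u$, and $z=x+d+u$ satisfies (8). $\square$

We call a point $z$ satisfying (8) a ***target*** of the step $d$. Targets occur only in the analysis.

**Lemma 4.** *Let $\tau>0$ be sufficiently small, $x\in U$ and $1+\|g(x)\|\le\tau\lambda$. Then $H(x)+\lambda I\succeq\frac\lambda2I$. Let $d$ be given by (3), and put $r=\|d\|$.*

*(i) There is $C_1$, depending only on $L$, such that every $z\in U$ with $\|z-x\|\le\tau$ and $1+\|g(z)\|\le\tau\lambda$ satisfies*
$$\max\{r,\ \|x+d-z\|\}\le(1+C_1\tau)\big(\|x-z\|+\|g(z)\|/\lambda\big).$$

*(ii) If $r\le\tau$ and $\mathbb B(x,2r)\subset U$, every target $z$ of $d$ satisfies*
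$$\|g(z)\|\le(1+O(\tau))\lambda r,\qquad f(z)\le f(x)-\tfrac34\lambda r^2.$$

*Proof.* All matrices are evaluated at $x$. By (4), $\|R\|=O(\tau\lambda)$, which gives the first assertion.

(i) Put $\rho=\|z-x\|$ and $s=\rho+\|g(z)\|/\lambda$. Take $w$ from Lemma 3(i), so that $\|w-(z-x)\|=O(\tau\rho)$. By (3) and (5),
$$(A+\lambda I)d=Aw+b,\qquad\|b\|\le\|g(z)\|+O(\tau\lambda)(\rho+r).$$
Consequently $(A+\lambda I)(d-w)=-\lambda w+b$. The matrices $(A+\lambda I)^{-1}A$ and $\lambda(A+\lambda I)^{-1}$ have norm at most one. Hence
$$\max\{r,\|d-w\|\}\le\|w\|+\|b\|/\lambda\le(1+O(\tau))s+O(\tau)r.$$
Absorbing the last term bounds $r$ and then $\|d-w\|$. Finally, $x+d-z=(d-w)+(w-(z-x))$.

(ii) We have $g(x)+Ad=-(\lambda I+R)d$. Applying (5) with $w=d$ gives
$$\|g(z)\|\le(1+O(\tau))\lambda r+O(r)+O(r)\|g(z)\|.$$
Since $1\le\tau\lambda$ and $r\le\tau$, the gradient bound follows. By (8), $\varphi(z)=\varphi(x)+\nabla\varphi(x)^Td+O(r^2)$. Therefore
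$$\begin{aligned}f(z)-f(x)&=g(x)^Td+\tfrac12d^TAd+O(r^2)\\&=-\lambda r^2-\tfrac12d^TAd-d^TRd+O(r^2)\le-(1-O(\tau))\lambda r^2.\qquad\square\end{aligned}$$

The next lemma is the main step. It shows that the recursion ends near the target, with a gradient bound at most about twice that of the target.

**Lemma 5.** *Let $\tau_0>0$ be sufficiently small, and put $\tau_j=2^{-j}\tau_0$. Consider a call STEP$(x,\lambda,\theta)$ of height at most $j$, with $x\in U$ and $T=\infty$. Suppose that*
$$\theta\le\tau_j,\qquad1+\|g(x)\|\le\tau_j\lambda,\qquad\|W\|\le L^2(K+\lambda), \tag{9}$$
*and that its first step $d$, of length $r$, satisfies*
$$r\le\tau_j\theta,\qquad\mathbb B(x,2r)\subset U. \tag{10}$$
*Let $z$ be a target of $d$. Then the call does not abort, all generated points lie in $\mathbb B(z,2\theta r)$, and the returned point $y$ satisfies*
$$\|g(y)\|\le(2-2^{-j-1})\lambda r.$$

*Proof.* We use induction on $j$. No implied constant below depends on $j$ or $\tau_0$. Write
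$$\tau=\tau_j,\qquad G=\|g(z)\|,\qquad\lambda_i=\lambda\theta^{1-2i}.$$
Let $y_p=x+d$, and let the subcall with multiplier $\lambda_i$ take $y_i$ to $y_{i-1}$. By Lemma 4(ii), (9) and (10),
$$G\le(1+O(\tau))\lambda r\le2\lambda r,\qquad(1+G)/\lambda_1\le\tau\theta+2\theta r=O(\tau^2). \tag{11}$$
Since $\lambda_{p+1}>\max\{K,\lambda\}$, we have $\|W\|+1+G=O(\lambda_{p+1})$. Thus (6) and (8) give
$$\|g(y_p)\|\le G+O(\lambda_{p+1}r^2),\qquad\|y_p-z\|\le2L^2r^2=O(\tau\theta r). \tag{12}$$

If $p=0$, then $\lambda_1r^2\le\tau\lambda r$. So (12) gives $\|g(y_0)\|\le\frac32\lambda r$ and $y_0\in\mathbb B(z,2\theta r)$, as required. By Lemma 2, this covers $j=0$.

Now let $p\ge1$, and put $\Gamma=1+(C_1+8L^2)\tau$. Lemma 2 gives $p\tau\le\tau_0/2$, so $\Gamma^p\le2$. We show, for $i=p,\dots,1$, that
$$1+\|g(y_i)\|\le\tau\lambda_i,\qquad\|y_i-z\|\le\Gamma^{p-i}\Big(2L^2r^2+\sum_{l=i+1}^p\frac G{\lambda_l}\Big). \tag{13}$$
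For $i=p$, this follows from (11) and (12), because $\lambda_{p+1}r^2/\lambda_p=r^2/\theta^2\le\tau^2$.

Assume (13) for some $i\ge1$. Since $\sum_{l\ge2}G/\lambda_l=O(\theta^3r)$, we have $\|y_i-z\|=O(\tau\theta r)$. Hence $s_i=\|y_i-z\|+G/\lambda_i$ satisfies
$$s_i=O(\tau\theta r)\quad\text{if }i\ge2,\qquad s_i\le(1+O(\tau))\theta r\quad\text{if }i=1. \tag{14}$$
Let $d_i$ be the first step of the subcall at $y_i$, and put $r_i=\|d_i\|$. By (11) and (13), Lemma 4(i) applies to $y_i$, $z$ and $\lambda_i$. It gives
$$\max\{r_i,\ \|y_i+d_i-z\|\}\le(1+C_1\tau)s_i\le2\theta r. \tag{15}$$

In particular, $r_i\le2\tau\theta^2=\tau_{j-1}\theta^2$. Also $\mathbb B(y_i,2r_i)\subset\mathbb B(x,r+O(\theta r))\subset U$. So the subcall satisfies (10) at height $j-1$. It satisfies (9) by (13), $\theta^2\le\tau_{j-1}$ and $\lambda_i\ge\lambda$.

By the induction hypothesis on $j$, the subcall does not abort. Its generated points lie within
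$$2\theta^2r_i+2L^2r_i^2\le8L^2\tau s_i$$
of $y_i+d_i$. By (14) and (15), they therefore lie within $\Gamma s_i\le2\theta r$ of $z$.

If $i\ge2$, the bound $\|y_{i-1}-z\|\le\Gamma s_i$ gives the second part of (13) for $i-1$. The first part follows from
$$\frac{1+\|g(y_{i-1})\|}{\lambda_{i-1}}\le\frac1{\lambda_1}+\frac{2r_i}{\theta^2}=O(\tau^2).$$
This proves (13) for all $i$, and with it the assertion about the generated points. For the last subcall, the induction hypothesis, (14) and (15) give
$$\|g(y_0)\|\le(2-2^{-j})\lambda_1r_1\le(2-2^{-j})\big(1+O(2^{-j}\tau_0)\big)\lambda r\le(2-2^{-j-1})\lambda r.\qquad\square$$

By (H2), there is $C_0$, depending only on $L$, such that $\|g\|,\|H\|\le C_0\kappa$ on $\mathcal L(x_0)$. Let $N$ be the smallest nonnegative integer with
$$(2/\omega)^{2^N}>C_0\kappa. \tag{16}$$
Every trial has $\lambda\ge1$ and $\theta\le\omega/2$, so its height is at most $N$.

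**Lemma 6.** *If $\tau_0$ is sufficiently small, every trial with $\eta\le\tau_N/2$ is successful. Hence the inner cycle is finite, $\eta\ge\tau_N/4$ throughout, and the whole run contains at most $\log_2(2/\tau_N)$ unsuccessful trials.*

*Proof.* Let $U=\mathbb B(x_k,1/L)$ and $\tau=\tau_N$. We have $\theta\le\tau$ and $1+\|g_k\|=\eta\theta\lambda\le\tau\lambda$. By (4),
$$\|W\|\le L^2(K+\|R(x_k)\|)\le L^2(K+\lambda).$$
Lemma 4 gives $r\le2\|g_k\|/\lambda\le\tau\theta$. Thus Lemma 5 applies to the call with $T$ replaced by $\infty$.

Let $z$ be a target of its first step, and let $y$ be any generated point. Then $\|y-z\|\le2\theta r$, and (6) gives $\|g(y)\|=O(\lambda r+K\theta r)$. By (7) and Lemma 4(ii),
$$f(y)\le f_k-\tfrac34\lambda r^2+O(\theta\lambda r^2)+O(K\theta^2r^2). \tag{17}$$
Since $K\theta^2r^2\le C_0\tau^2\kappa\omega^4$ and $\kappa\omega^4\le B$, we obtain $f(y)\le f_k+B$. So the actual call does not abort either.

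At the returned point we have the better bound $\|g(\hat x)\|\le2\lambda r$, so (17) holds there without its last term. Therefore
$$f_k-f(\hat x)\ge\tfrac12\lambda r^2\ge\|g(\hat x)\|^2/(8\lambda).$$
The remaining assertions follow because $\eta$ is halved only after a failure and is never increased. $\square$

We now fix $\tau_0$, depending only on $L$, as in Lemmas 5 and 6.

**Theorem 7.** *Suppose that (H1) and (H2) hold. Then Algorithm 1 returns a point with $\|g\|\le\varepsilon$. Its total number of evaluations of $f$, $g$ and $H$ is at most*

*(i) $\varepsilon^{-2}\,2^{\ell^2/2+O(\ell)}$, if $B=\infty$;*

*(ii) $\log(2/\varepsilon)\,2^{\ell^2/2+O(\ell)}$, if $B=\infty$ and (H3) holds;*

*(iii) $O\big(\varepsilon^{-2}(\kappa/B)^{1/4}\big)$, if $f_0\le L$ and $1\le B\le\kappa^{1-a}$ for some $a>0$. Here the constant also depends on $a$.*

*Proof.* Put $a_k=\|g_k\|$, $e_k=f_k-f_*$ and $\zeta=\omega\tau_N^2/16$. Lemma 6 gives $\eta\theta\ge\zeta$, so the acceptance test implies
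$$e_k-e_{k+1}\ge\frac{\zeta\,a_{k+1}^2}{8(1+a_k)}. \tag{18}$$
By (H2) and (4), there is $C_2$, depending only on $L$, with
$$1+e_k\le1+2L+\tfrac12L\|Wc(x_k)\|\le C_2(1+a_k)=O(\kappa). \tag{19}$$

Suppose that $a_0,\dots,a_M>\varepsilon$. Then $1+a_k\le2a_k/\varepsilon$. Using $t^2\ge1+2\ln t$, we get for $k<M$
$$\ln\frac{1+e_k}{1+e_{k+1}}\ge\frac{e_k-e_{k+1}}{1+e_k}\ge\frac{\zeta\varepsilon^2}{32C_2}\Big(\frac{a_{k+1}}{a_k}\Big)^2\ge\frac{\zeta\varepsilon^2}{32C_2}\Big(1+2\ln\frac{a_{k+1}}{a_k}\Big).$$
Summing over $k$ gives
$$M=O\big(4^N\omega^{-1}\varepsilon^{-2}\ln(1+e_0)+\ln(\kappa/\varepsilon)\big). \tag{20}$$
So the algorithm terminates. For the largest such $M$, it makes at most $M+N+O(1)$ trials. By Lemma 2, each generates at most $3\cdot2^{N(N-1)/2}$ points.

In case (i), $\omega=1$, $N\le\ell+O(1)$ and $\ln(1+e_0)=O(2^\ell)$. In case (iii), $\omega=(B/\kappa)^{1/4}\le\kappa^{-a/4}$. Then (16) bounds $N$ in terms of $L$ and $a$, and $e_0\le2L$. Both claims follow from (20).

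For (ii), put $b_k=1+a_k$. By (H3) when $a_k\le1$, and by (19) otherwise, $e_k=O(a_k^2/b_k)$. Hence (18) gives
$$e_k\ge e_{k+1}\big(1+\alpha\,b_{k+1}/b_k\big)$$
for some $\alpha\in(0,1]$ with $\alpha^{-1}=O(\zeta^{-1})=O(4^N)$. The function $t\mapsto\ln(1+\alpha\exp t)$ is convex. So, for $M\ge\log_2b_0$,
$$e_0\ge e_M\big(1+\alpha(b_M/b_0)^{1/M}\big)^M\ge e_M(1+\alpha/2)^M.$$
By (18) and (19), $a_{M+1}^2=O(\zeta^{-1}\kappa^2)(1+\alpha/2)^{-M}$. The algorithm therefore stops after $O(4^N\log(\kappa/\varepsilon))$ successful trials, and (ii) follows as before. $\square$

## 4 Worst-case problems

A ***value query*** at $x$ returns $f(x)$. A ***local query*** returns the germ of $f$ at $x$, and hence all its derivatives. A deterministic method chooses each query from the previous answers, with unlimited memory and computation. Its output counts as a query.

Fix an integer $\nu\ge2$. Let $\mathcal C_\nu(\kappa)$ consist of the problems (1) with
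$$\varphi=0,\qquad m=n,\qquad I\preceq W\preceq\kappa I,\qquad x_0=0,\qquad f(0)=\tfrac12,$$
in which $c$ is infinitely differentiable and, on all of $\mathbb R^n$,
$$\|J-I\|\le\tfrac12,\qquad\|c^{(l)}\|\le\tfrac12\quad(2\le l\le\nu). \tag{21}$$
Such a map $c$ is a diffeomorphism. So the only stationary point of $f$ is its minimizer, where $f=0$. We have $\|g\|^2\ge\frac14\|Wc\|^2\ge\frac12f$, and hence
$$f(x)\ge\tfrac18\quad\Longrightarrow\quad\|g(x)\|\ge\tfrac14. \tag{22}$$
Since $\|c\|\le1$ on $\mathcal L(0)$, assumptions (H1)–(H3) hold with $L=2$.

The case $\nu=2$ will match Theorem 7. Larger $\nu$ show that both phenomena persist under any finite order of smoothness. In this section, constants depend only on $\nu$. We fix a smooth nondecreasing function $\sigma$ with $\sigma=0$ on $(-\infty,0]$ and $\sigma=1$ on $[1,\infty)$.

### 4.1 Methods with limited uphill excursions

A method has ***allowance $B$*** if, on every problem of the class, its local queries satisfy $f(x)\le f_0+B$. Value queries are unrestricted. The rules discussed in Section 1 give allowance $0$ whenever derivatives are evaluated only at accepted iterates. This includes all six algorithms compared in [1], with any memory, radius rule or Hessian update.

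**Theorem 8.** *There is $\gamma_\nu>0$ with the following property. Let $B\ge0$, let $Q$ be any positive integer, and suppose that*
$$M=\Big\lfloor\gamma_\nu\big(\kappa/(1+B)\big)^{1/(2\nu)}\Big\rfloor\ge1.$$
*For every deterministic method with allowance $B$ there is a problem in $\mathcal C_\nu(\kappa)$, of dimension $1+M(Q+1)$, such that $f\ge1/8$ at each of the first $Q$ queries that precedes the $M$-th local query.*

*Proof.* Write $x=(t,y_1,\dots,y_M)$ with $y_i\in\mathbb R^{Q+1}$, and put $\sigma_i(t)=\sigma(2Mt-i+1)$. For unit vectors $v_i$, define
$$c(x)=\big(t-1,\ y_1-h\sigma_1(t)v_1,\ \dots,\ y_M-h\sigma_M(t)v_M\big),\qquad W=\operatorname{diag}(1,\kappa I).$$
At each $t$, at most one $\sigma_i$ has a nonzero derivative of positive order. So (21) holds for $h=1/(CM^\nu)$ with $C$ large enough. Choose $\gamma_\nu$ so small that $\frac12\kappa h^2\ge1+B$.

We choose the vectors while the method runs. After $k<M$ local queries, $v_1,\dots,v_k$ have been fixed. Each remaining $v_i$ will be orthogonal to the $i$-th blocks of all queries made up to the moment when it is fixed. At the next query, therefore,
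$$f(x)=\tfrac12(t-1)^2+\frac\kappa2\sum_{i\le k}\|y_i-h\sigma_i(t)v_i\|^2+\frac\kappa2\sum_{i>k}\big(\|y_i\|^2+h^2\sigma_i(t)^2\big). \tag{23}$$
This answers a value query without fixing a new vector.

Suppose the query is local. The earlier answers and (23) are consistent with some problem of the class, so the value (23) is at most $\frac12+B$. This forces $\sigma_{k+1}(t)<1$. Then $\sigma_i$ vanishes near $t$ for all $i\ge k+2$. Fixing $v_{k+1}$ therefore determines the germ of $f$ at $x$.

We stop after $Q$ queries or just before the $M$-th local query, whichever comes first, and fix the remaining vectors. Each vector has to be orthogonal to at most $Q$ given vectors, so all choices are possible.

At every query considered, (23) holds with $k<M$. If $t\le1/2$, its first term is at least $1/8$. Otherwise $\sigma_M(t)=1$, and $f(x)\ge\frac12\kappa h^2\ge1$. $\square$

### 4.2 Arbitrary methods

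We next construct a valley in which recursive repair cannot be avoided. Its hidden directions are indexed by a tree. Moving along one direction displaces the floor along the directions of its children. Each displacement is invisible until the preceding direction has been found.

**The tree.** Fix $D\ge1$. For $k=1,\dots,D$, give every node of depth $k-1$ exactly $\nu^{D-k}$ ordered children. Number the nodes $1,\dots,M$ in depth-first preorder, and write $\pi(i)$ for the parent of $i$. Counting leaves gives
$$\nu^{D(D-1)/2}\le M\le(D+1)\,\nu^{D(D-1)/2}. \tag{24}$$

If $i$ is the root or a first child, let $P(i)$ be empty. Otherwise let $P(i)=(j_1,j_2,\dots)$ be the path that starts at the sibling immediately before $i$ and descends through last children to a leaf. That leaf is $i-1$. If $j\in P(i)$, then $i$ is the first node after the subtree of $j$. Hence the paths $P(i)$ are disjoint, and none meets the path from the root to $M$.

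**The scales.** Let $\gamma=1/(CM^{2\nu+1})$, where $C\ge64$ is chosen in Lemma 9. For a node $i$ of depth $k$, set
$$h_i=\gamma^{(\nu^k-1)/(\nu-1)},\qquad\beta_i=\gamma h_i^{\nu-1}=\gamma^{\nu^k}.$$
Then $h_1=1$ and $h_i=\gamma h_{\pi(i)}^\nu$. Let $E_1=1$. If $i$ is the $a$-th of $b$ children, let
$$E_i=E_{\pi(i)}\,\beta_i^{-(b-a+1)}.$$
Each depth contributes a factor of at most $\gamma^{-\nu^D}$ to $E_i$. So the weights $w_i=E_i/h_i^2$ satisfy
$$1\le w_i\le\gamma^{-(D+2)\nu^D}. \tag{25}$$

For $j\in P(i)$ put $\alpha_j=E_i/E_j$. Along $P(i)$ we have $E_{j_1}=E_i/\beta_{j_1}$ and $E_{j_{l+1}}=E_{j_l}/\beta_{j_{l+1}}$. Therefore
$$\alpha_j\le\beta_j=\gamma h_j^{\nu-1}\le1/64. \tag{26}$$

**The function.** Write $x=(y_1,\dots,y_M)$ with $y_i\in\mathbb R^{n_0}$. For unit vectors $v_i$, put $t_i=v_i^Ty_i/h_i$. Let $s_1\equiv1$. If $i$ is the $a$-th of $b$ children, let
$$s_i=\sigma\big(b(4t_{\pi(i)}-1)-a+1\big).$$
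These switches have three properties:

- $s_i=0$ if $t_{\pi(i)}\le1/4$;
- $s_i=1$ if $t_{\pi(i)}\ge1/2$;
- if $s_i>0$, then $s_j=1$ for every earlier sibling $j$ of $i$.

Put $\chi(t)=\sigma(4t-2)$. Fix a smooth compactly supported function $\psi$ with $|\psi|\le1$ and $\psi(t)=t$ for $|t|\le1/4$. For $j=j_l\in P(i)$, define
$$m_j=s_i\,\psi(t_i)\,\big(1-\chi(t_j)\big)\prod_{l'<l}\chi(t_{j_{l'}}).$$
If $m_j\ne0$, then $t_j<3/4$ and $s_j=1$. The equality follows from the third property when $l=1$, and from the second when $l>1$. Define
$$\xi_j=\begin{cases}1-t_j-\sqrt{(1-t_j)^2+2\alpha_jm_j}&\text{if }t_j<1,\\0&\text{if }t_j\ge1.\end{cases}$$
By (26) the radicand is positive, and $\xi_j=0$ for $t_j\ge3/4$. Thus $\xi_j$ is smooth. For nodes on no path $P(i)$, put $\alpha_j=m_j=\xi_j=0$. In all cases,
$$(t_j-s_j+\xi_j)^2=(t_j-s_j)^2+2\alpha_jm_j. \tag{27}$$
Finally, set
$$c_j(x)=y_j+h_j(\xi_j-s_j)v_j,\qquad f(x)=\frac12\sum_{j=1}^Mw_j\|c_j(x)\|^2. \tag{28}$$

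**Lemma 9.** *If $C$ is large enough and $\kappa\ge\gamma^{-(D+2)\nu^D}$, then (28) belongs to $\mathcal C_\nu(\kappa)$ for every choice of the unit vectors.*

*Proof.* The weights are admissible by (25). At $x=0$, all $\xi_j$ and all $s_j$ with $j>1$ vanish, so $f(0)=1/2$. It remains to check (21). Let $1\le l\le\nu$.

The function $s_1$ is constant. For $j>1$, the $l$-th derivative of $h_js_j$ with respect to $x$ has norm
$$O\big(h_jM^\nu h_{\pi(j)}^{-\nu}\big)=O(\gamma M^\nu).$$

The function $m_j$ is a product of functions of distinct variables $t_i$, each bounded by one in absolute value. Its partial derivatives of order $l$ in these variables are therefore $O(M^l)$. With $u=1-t_j\ge1/4$, we have
$$\xi_j=-2\alpha_j\,\frac{m_j}{u+\sqrt{u^2+2\alpha_jm_j}}.$$
As a function of $(u,m_j)$, the fraction has uniformly bounded derivatives up to order $\nu$ for $u\ge1/4$, $|m_j|\le1$ and $\alpha_j\le1/64$. So the partial derivatives of $\xi_j$ of order $l$ in the variables $t_i$ are $O(\alpha_jM^\nu)$.

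There are at most $M^\nu$ such partial derivatives. Every variable on which $\xi_j$ depends belongs to a node no deeper than $j$, so its gradient with respect to $x$ has norm at most $1/h_j$. By (26), the $l$-th derivative of $h_j\xi_j$ with respect to $x$ has norm
$$O\big(\alpha_jM^{2\nu}h_j^{1-\nu}\big)=O(\gamma M^{2\nu}).$$
Summing over $j$, the $l$-th derivative of $c(x)-x$ has norm $O(\gamma M^{2\nu+1})=O(1/C)$. This is at most $1/2$ for large $C$. $\square$

**Lemma 10.** *(i) For each $k\in\{1,\dots,M\}$ there is a function $f^{[k]}$, determined by $v_1,\dots,v_k$ alone, such that $f=f^{[k]}$ on the open set where $|t_l|<1/4$ for all $l\ge k$.*

*(ii) If $t_M\le1/2$, then $f(x)\ge1/8$.*

*Proof.* (i) By (27),
$$\|c_j\|^2=\|y_j\|^2+h_j^2\big(s_j^2-2s_jt_j+2\alpha_jm_j\big).$$
For $j\in P(i)$ we have $E_j\alpha_j=E_i$, and the sum of $m_j$ over $P(i)$ telescopes. Hence
$$f=\frac12\sum_iw_i\|y_i\|^2+\sum_iE_i\Psi_i,\qquad\Psi_i=\tfrac12s_i^2-s_it_i+s_i\psi(t_i)\Big(1-\prod_{j\in P(i)}\chi(t_j)\Big),$$
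where an empty product equals one. For $i\le k$, the function $\Psi_i$ involves only $t_1,\dots,t_k$.

Let $i>k$, and let $x$ lie in the stated open set. If $\pi(i)\ge k$, then $s_i=0$ and $\Psi_i=0$. If $\pi(i)<k$, then $i$ is not a first child, so $i-1\in P(i)$. Since $\chi(t_{i-1})=0$ and $\psi(t_i)=t_i$, the terms in $t_i$ cancel. Thus $\Psi_i=\frac12s_i^2$, which involves only $t_{\pi(i)}$. We may therefore take
$$f^{[k]}=\frac12\sum_iw_i\|y_i\|^2+\sum_{i\le k}E_i\Psi_i+\frac12\sum_{i>k,\ \pi(i)<k}E_is_i^2.$$

(ii) Let $j$ be the first node with $t_j\le1/2$ on the path from the root to $M$. Then $s_j=1$ and $\xi_j=0$. So $f\ge\frac12E_j(t_j-1)^2\ge1/8$. $\square$

**Theorem 11.** *For every $\nu\ge2$ and all sufficiently large $\kappa$, there is an integer $M$ with*
$$\log_2M\ge\frac{\ell^2}{2\log_2\nu}-O(\ell\log\ell)$$
*and the following property. For every deterministic method there is a problem in $\mathcal C_\nu(\kappa)$, of dimension $M(M+1)$, on which its first $M$ queries all satisfy $f\ge1/8$ and $\|g\|\ge1/4$.*

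*Proof.* Take the largest $D$ for which $\gamma^{-(D+2)\nu^D}\le\kappa$. Then $D\le\ell$. By (24), $\log(1/\gamma)=O(D^2)$. Maximality of $D$ therefore gives $\log_2\kappa=O(D^3\nu^D)$, that is,
$$D\log_2\nu\ge\ell-O(\log\ell).$$
The bound on $M$ now follows from (24).

Let $n_0=M+1$, and regard every query as local. When the method makes its $k$-th query, choose $v_k$ orthogonal to the $k$-th blocks of its first $k$ queries. Answer with the germ of $f^{[k]}$.

After $M$ queries all vectors have been chosen, and Lemma 9 gives a problem in $\mathcal C_\nu(\kappa)$. At the $k$-th query, $t_l=0$ for every $l\ge k$. By Lemma 10(i), all answers are correct for this problem. Lemma 10(ii) and (22) complete the proof. $\square$

The same construction handles randomized methods whose queries have norm at most some $\varrho$ independent of the dimension. Choose the $v_i$ independently and uniformly, and answer the $k$-th query using $f^{[k]}$. That query is independent of $v_l$ for $l\ge k$. By Chebyshev's inequality, it has $|t_l|\ge1/4$ with probability at most $16\varrho^2/(n_0h_M^2)$. Take $n_0\ge32M^2\varrho^2/h_M^2$. A union bound then shows that, with probability at least $1/2$, the first $M$ answers are correct and all $M$ queries have $f\ge1/8$.

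Combining Theorem 7 with Theorems 8 and 11 for $\nu=2$ gives the main result.

**Corollary 12.** *Fix $L\ge2$ and $0<\varepsilon<1/4$. Consider the least worst-case number of evaluations with which a deterministic method reaches $\|g\|\le\varepsilon$ on the problems satisfying (H1) and (H2), in all dimensions. As $\kappa\to\infty$:*

*(i) without restriction on the method, this number is $2^{(1/2+o(1))(\log_2\log_2\kappa)^2}$;*

*(ii) for methods with allowance $0$, it is $\Omega(\kappa^{1/4})$;*

*(iii) for methods with allowance $B\in[1,\kappa^{1-a}]$, with $a>0$ fixed, on problems with $f_0\le L$, it is $\Theta\big((\kappa/B)^{1/4}\big)$.*

*Algorithm 1 attains the bounds in (i) and (iii).*

## 5 Concluding remarks

Uphill steps reduce the black-box cost of a curved narrow valley from a power of the stiffness to $2^{(1/2+o(1))(\log_2\log_2\kappa)^2}$, and no deterministic method improves the leading term of this exponent. The same growth rate governs the number of partitions of $\lfloor\log_2\kappa\rfloor$ into powers of two [16]. It arises here because each level of repair squares the error, and so crosses the range of curvatures in half as many steps. Reference values formed from maxima or averages of past function values cannot deliver this gain, because they confine the iterates to the initial level set.

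The analysis assumes exact Hessians and exact arithmetic, and we make no claim about practical running times. The oracle lower bounds use dimensions that grow with $\kappa$, although Example 1 gives a planar separation for Newton-model steps. Three questions remain open:

- whether quasi-Newton models admit a comparable recursion, at a cost depending on the dimension;
- whether the constant $1/(2\log_2\nu)$ in Theorem 11 is attained for $\nu>2$;
- how monotone, max-type and averaged rules compare within the polynomial regime.
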